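# UNIQUENESS OF COUPLED ASYMMETRIC LEAST SQUARES REGRESSION AND A CLASSIFICATION OF MEAN–SCALE LOSSES

Claude

*Autonomous unpublished manuscript*

The COSALES regression of Gu and Zou adds an asymmetric squared error loss to the ordinary one in order to tell the variables in the conditional mean from those in the conditional scale. We ask which other losses could do the same. We prove that a continuous, real-valued convex loss in two linear predictors identifies both sets of variables, for all designs and bounded error laws, if and only if it is essentially the COSALES loss. No differentiability or invariance of the loss is assumed. If the loss may miss the scale variables under some error laws, the only new solutions are couplings with asymmetric power losses. We then drop convexity and determine all continuous positive measures of scale that can be fitted jointly with the mean by minimizing a continuous loss. They form a shifted power family and an exponential family, and the standard deviation is the only symmetric one up to a constant factor. Only the standard deviation and the gaps between an expectile and the mean admit a loss that is convex or that is based on residuals.

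*MSC2020 subject classifications.* 62J05, 62J07, 62C05.

*Key words and phrases.* Asymmetric least squares, convex loss, COSALES, elicitability, heteroscedasticity.

## 1. Introduction.

In a heteroscedastic regression, a covariate can move the mean of the response, its scale, or both. With many covariates, one would like to decide which by minimizing a convex loss plus a sparsity penalty. Sparse quantile regression [Wang, Wu and Li (2012)] and sparse asymmetric least squares [Gu and Zou (2016)] have convex losses, but they fit a single linear predictor in which the two effects are mixed. Gaussian likelihood methods [Daye, Chen and Li (2012)] keep the effects apart, but their loss is not convex. The COupled Sparse Asymmetric LEast Squares (COSALES) regression of Gu and Zou (2016) has both virtues. It fits the mean with one linear predictor and the gap between an expectile and the mean with a second.

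This construction looks like one choice among many. One might hope for a coupling that is more robust, that is more efficient, or that treats the two tails alike. Whether such couplings exist does not seem to have been studied.

The closest work concerns elicitability, that is, whether a functional of a distribution minimizes an expected loss. Much of it fixes the functional and describes the losses. Savage (1971) did so for the mean. Osband (1985) and Fissler and Ziegel (2016, 2019) treat vectors such as the mean and variance, under smoothness conditions on the expected loss. A convex loss for the mean and standard deviation, defined for positive scales only, goes back to Huber (1981); see also Owen (2007) and Spady and Stouli (2018). Our problem differs in that the measure of scale is itself unknown.

Classifications of the functional are known in one dimension. Positively homogeneous generalized quantiles come from asymmetric power losses [Bellini et al. (2014)], and the elicitable law-invariant coherent risk measures are expectiles [Bellini and Bignozzi (2015), Ziegel (2016)]. In two dimensions, Wang and Wei (2020) classify the signed Choquet integrals that have convex level sets when paired with a quantile, and Fissler et al. (2024) pair a quantile with tail risk measures. Jia (2026) studies how many parameters are needed for central moments. None of these results determines the scales that can be paired with the mean.

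In this paper, we show that the COSALES loss is forced by convexity and by the requirement that it select the right variables. We also classify the scales that can be paired with the mean, without restricting them to Choquet integrals or to coherent functionals, and we find all convex and all residual-based losses for such pairs. The proofs average the loss over the affine group and then apply Osband's first-order principle in the sense of generalized functions. This leads to a first-order differential equation whose solutions can be listed.

Section 2 states the uniqueness theorem, and Section 3 draws consequences for alternative couplings. Section 4 treats general losses and scales. All proofs are collected in Section 5.

## 2. Convex losses for selecting the mean and the scale.

### 2.1. *Background and setup.*

We work with the linear scale model [Koenker and Bassett (1982), Gu and Zou (2016)]

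$$y_i=\mathbf x_i^{\mathrm T}\boldsymbol\gamma^*+(\mathbf x_i^{\mathrm T}\boldsymbol\omega^*)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

An *instance* of (2.1) consists of a fixed $n\times p$ design of full column rank with $x_{i1}=1$, parameters with $\mathbf x_i^{\mathrm T}\boldsymbol\omega^*>0$ for all $i$, and a bounded, nondegenerate, mean zero law for the i.i.d. errors. The intercept is exempt from selection, so we write $\operatorname{supp}(\mathbf b)=\{j\ge2:b_j\ne0\}$. The active sets are $A_1=\operatorname{supp}(\boldsymbol\gamma^*)$ and $A_2=\operatorname{supp}(\boldsymbol\omega^*)$.

A *loss* is a continuous real-valued function $L(y;m,s)$. It is *convex* if it is convex in $(m,s)$ for each $y$. In this section, $(m,s)$ ranges over $\mathbb R^2$. The population criterion is

$$\sum_{i=1}^n\mathbb E\,L(y_i;\mathbf x_i^{\mathrm T}\boldsymbol\gamma,\mathbf x_i^{\mathrm T}\boldsymbol\varphi),\qquad \boldsymbol\gamma,\boldsymbol\varphi\in\mathbb R^p. \tag{2.2}$$

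Consider the following conditions.

(C1) The criterion (2.2) has a unique minimizer $(\bar{\boldsymbol\gamma},\bar{\boldsymbol\varphi})$.

(C2) $\operatorname{supp}(\bar{\boldsymbol\gamma})=A_1$ and $\operatorname{supp}(\bar{\boldsymbol\varphi})\subset A_2$.

(C3) $\operatorname{supp}(\bar{\boldsymbol\varphi})=A_2$.

We call $L$ *separating* if (C1)–(C3) hold in every instance. We call it *valid* if (C1) and (C2) hold in every instance and $\operatorname{supp}(\bar{\boldsymbol\varphi})\neq\emptyset$ in at least one. Validity is a modest demand. If a design is replicated and the Lasso penalty tends to zero, a convex penalized fit converges to $(\bar{\boldsymbol\gamma},\bar{\boldsymbol\varphi})$. A spurious nonzero coordinate of this limit is therefore selected with probability tending to one.

For $\tau\in(0,1)$ and $r>1$, let

$$\Psi_{\tau,r}(u)=|\tau-I(u<0)|\,|u|^r,\qquad \Psi_\tau=\Psi_{\tau,2}.$$

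The minimizer $e_{\tau,r}$ of $e\mapsto\mathbb E\Psi_{\tau,r}(\varepsilon-e)$ is the $L_r$-quantile of the error [Chen (1996)]. For $r=2$ it is the expectile $e_\tau$ of Newey and Powell (1987), which has the sign of $2\tau-1$. The COSALES loss is $\Psi_{0.5}(y-m)+\Psi_\tau(y-m-s)$ with $\tau\ne1/2$. We write $u_\pm=\max(\pm u,0)$.

### 2.2. *Theory.*

THEOREM 1. *Let $L$ be a convex loss on $\mathbb R\times\mathbb R^2$.*

(1) *If $L$ is valid, then, after each of $m$ and $s$ is replaced by an invertible affine function of itself,*

$$L(y;m,s)=\alpha(y-m)^2+\beta\,\Psi_{\tau,r}(y-m-cs)+\kappa(y)\qquad\text{for all }s\ge0, \tag{2.3}$$

*where $\alpha,\beta>0$, $\tau\in(0,1)$, $r>1$, $c\ne0$, and $\kappa$ is a function of $y$ alone.*

(2) *$L$ is separating if and only if it has such a representation with $r=2$ and $c(2\tau-1)>0$.*

Thus the only real choices in a separating convex loss are the level $\tau$ and the relative weight of the two terms.

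REMARK 1. The restriction to a half-plane cannot be removed. For a separating loss, the population fits lie in $\{s>0\}$, and adding $s_-^2$ does not change them. The necessity statements use only designs with an intercept and two covariates, in which $A_1$ and $A_2$ are disjoint, together with the one instance in which $\operatorname{supp}(\bar{\boldsymbol\varphi})\ne\emptyset$.

REMARK 2. Theorem 1 concerns one fixed loss in two linear predictors. It does not cover two-stage procedures, losses with further predictors, or losses that change with $n$.

## 3. Application of Theorem 1: The cost of other couplings.

EXAMPLE 1. Use the right side of (2.3) on the whole plane. Then $\bar{\boldsymbol\gamma}=\boldsymbol\gamma^*$ and $\bar{\boldsymbol\varphi}=c^{-1}e_{\tau,r}\boldsymbol\omega^*$. For $t>0$, let $Z_t$ equal $t$ with probability $1/(1+t)$ and $-1$ otherwise. For this error law,

$$\operatorname{sgn}(e_{\tau,r})=\operatorname{sgn}\mathbb E\Psi_{\tau,r}'(Z_t)=\operatorname{sgn}\{\tau t^{r-2}-(1-\tau)\}. \tag{3.1}$$

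So the loss is valid unless $(\tau,r)=(1/2,2)$, and every exponent in part (1) occurs. If $r\ne2$, however, (3.1) vanishes for some $t$, and under that law the loss misses every scale variable. Coupling with the check loss ($r=1$) violates (C1), because quantiles need not be unique.

EXAMPLE 2. The two-sided coupling $\Psi_\tau(y-m-s)+\Psi_{1-\tau}(y-m+s)$, $\tau\neq1/2$, gives

$$\bar{\boldsymbol\gamma}=\boldsymbol\gamma^*+\tfrac12(e_\tau+e_{1-\tau})\boldsymbol\omega^*.$$

It satisfies (C1)–(C3) for symmetric errors. When $e_\tau+e_{1-\tau}\ne0$, it reports pure scale variables as mean variables. Skewed laws are therefore essential to Theorem 1.

Robust couplings fail as well. The function (2.3) grows faster than linearly along every ray in its half-plane. Hence no valid loss is obtained by replacing either term of COSALES with a Huber-type loss having a fixed cutoff.

Theorem 1 also limits the efficiency of every separating convex loss.

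COROLLARY 1. *Let $L$ be a separating convex loss with level $\tau$. Let $(\hat m,\hat s)$ minimize $\sum_iL(y_i;m,s)$ for i.i.d. $N(\mu,\sigma^2)$ data, and let $\hat\sigma$ be the affine function of $\hat s$ that is consistent for $\sigma$. Then $\sqrt n(\hat\sigma/\sigma-1)$ is asymptotically normal with mean zero and variance*

$$\int_0^1\Big(\frac{1-t}{1+t}\Big)^{1/2}\exp\Big(\frac{t\,e_\tau^2}{1+t}\Big)\,dt>\frac{\pi-2}{2},$$

*where $e_\tau$ is the standard normal expectile.*

The corresponding variance for the sample standard deviation is $1/2$. The efficiency is thus always below $1/(\pi-2)\approx0.876$, which is the efficiency of the mean absolute deviation [Fisher (1920)]. At the level $\tau=0.95$ used in the COSALES simulations of Gu and Zou (2016), the variance is about $0.80$.

## 4. General losses for the mean and a scale.

### 4.1. *Formulation and construction.*

Let $\mathcal Y$ be the class of bounded nondegenerate random variables. Convergence in $\mathcal Y$ means convergence in law of a uniformly bounded sequence. A *scale functional* is a map $T:\mathcal Y\to[0,\infty)$ that depends only on the law, is not identically zero, and satisfies:

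(S1) $T(\mu+\sigma Y)=\sigma T(Y)$ for $\mu\in\mathbb R$ and $\sigma>0$;

(S2) $T(Y_k)\to T(Y)$ whenever $Y_k\to Y$ in $\mathcal Y$.

It is *positive* if it never vanishes.

Losses now need only be defined for $(m,s)\in\mathbb H=\mathbb R\times(0,\infty)$. Put $R_Y(m,s)=\mathbb EL(Y;m,s)$. We call $L$ *consistent for $T$* if $(\mathbb EY,T(Y))$ is the unique minimizer of $R_Y$ on $\mathbb H$ whenever $T(Y)>0$. We call $L$ *residual* if it is a function of $(y-m,s)$.

We introduce two families of positive scale functionals. The *shifted power scale* is the root $s>0$ of

$$\mathbb E\{C_+(Y-\mathbb EY-s)_+^q+C_-(Y-\mathbb EY-s)_-^q\}=s^q, \tag{4.1}$$

where $q\ge1$, $C_+\ge0$, $0\le C_-<1$ and $C_++C_->0$. The *exponential scale* is the root $s>0$ of

$$\mathbb E\exp\{(Y-\mathbb EY)/s\}=K,\qquad K>1. \tag{4.2}$$

Both equations have the form $\mathbb Ev((Y-\mathbb EY)/s)=0$ with $v$ convex and $v(0)<0$. As a function of $1/s$, the left side is convex, starts below zero and tends to infinity. Hence the root is unique and satisfies (S1) and (S2).

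For $q=1$, the root of (4.1) is the $\tau$-expectile minus the mean, where $\tau/(1-\tau)=(1+C_+)/(1-C_-)$. For $q=2$ and $C_\pm=1/2$, it is the standard deviation.

To construct losses, set

$$\begin{aligned}
&\theta=m+s,&&g(y,t)=C_+(y-t)_+^q+C_-(y-t)_-^q,&&\phi(m,t)=(t-m)_+^q&&\text{for (4.1)},\\
&\theta=s,&&g(y,t)=e^{y/t},&&\phi(m,t)=Ke^{m/t}&&\text{for (4.2)},
\end{aligned}$$

and define

$$L(y;m,s)=(y-m)^2+\int_\theta^\infty\{g(y,t)-\phi(m,t)-\partial_m\phi(m,t)(y-m)\}\,e^{-t^2}dt. \tag{4.3}$$

Integration over thresholds is a known way to build consistent losses; see Ehm et al. (2016).

### 4.2. *Theory.*

THEOREM 2. *A positive scale functional $T$ has a consistent loss if and only if $T(Y)=cT_0(Y)$ for all $Y$, or $T(Y)=cT_0(-Y)$ for all $Y$, where $c>0$ and $T_0$ is given by (4.1) or (4.2). The loss (4.3) is consistent for $T_0$.*

COROLLARY 2. *A positive scale functional that has a consistent loss is subadditive. If it also satisfies $T(-Y)=T(Y)$ for all $Y$, it is a multiple of the standard deviation.*

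In particular, no loss fits the mean together with the mean absolute deviation, Gini's mean difference, or $(\mathbb E|Y-\mathbb EY|^q)^{1/q}$ for $q\ne2$. The first of these is nevertheless a limit of COSALES scales, since $e_\tau/(2\tau-1)\to\mathbb E|\varepsilon|$ as $\tau\to1/2$.

The next theorem shows that most scales in Theorem 2 require a loss that is neither residual nor convex.

THEOREM 3. *Let $L$ be a residual loss or a convex loss on $\mathbb R\times\mathbb H$. It is consistent for some positive scale functional if and only if, up to an added function of $y$, it has one of the forms*

$$\alpha(y-m)^2+\beta\Psi_\tau(y-m-cs),\qquad \alpha,\beta>0,\quad c(2\tau-1)>0, \tag{4.4}$$

$$a(s)(y-m)^2+b(s),\qquad b(s)=-c^{-2}\int_1^st^2\,da(t),\quad c>0, \tag{4.5}$$

*where $a$ is positive, continuous and strictly decreasing. The loss (4.5) is consistent for $c$ times the standard deviation. It is convex if and only if $1/a$ is concave and $b$ is convex. It never extends to a real-valued convex loss on the plane.*

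REMARK 3. Family (4.5) contains the Gaussian likelihood, with $a=s^{-2}$, and Huber's concomitant scale criterion, with $a=s^{-1}$. So COSALES is the only residual loss outside this classical family. Theorem 3 also shows that convexity by itself forces a consistent loss to be residual, up to a function of $y$.

## 5. Proofs.

We begin with two lemmas that apply to every consistent loss. Call a loss on $\mathbb R\times\mathbb H$ *regular* if $L(m+su;m,s)$, for fixed $u$, has partial derivatives of all orders in $(m,s)$ and these are jointly continuous in $(u,m,s)$. In that case, for $f\in C_c^\infty(\mathbb R)$,

$$R_f(m,s):=\int L(y;m,s)f(y)\,dy=\int L(m+su;m,s)\,sf(m+su)\,du$$

is smooth in $(m,s)$. The derivatives of $L$ in $(m,s)$ at fixed $y$ are thereby defined as generalized functions of $y$, and mixed derivatives commute. When the first derivatives are given by continuous functions, they are ordinary derivatives for every $y$, as one sees by integrating along segments.

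Let $\mathcal P$ be the set of mean zero probability densities in $C_c^\infty$. We identify a random variable with its density. For a generalized function $v$ and $Z\in\mathcal P$, the pairing is written $\mathbb Ev(Z)$.

LEMMA 1. *Let $L$ be consistent for a scale functional $T$.*

(1) *$L$ is a locally uniform limit of regular losses consistent for $T$. They can be taken convex if $L$ is convex, and residual if $L$ is residual.*

(2) *The generalized functions that annihilate $\mathcal N=\{f\in\mathcal P:T(f)=1\}$ form a space $\operatorname{span}(u,v)$, where $1,u,v$ are linearly independent and*

$$\operatorname{sgn}\mathbb Ev(\Lambda Z)=\operatorname{sgn}\{\Lambda T(Z)-1\},\qquad Z\in\mathcal P,\ \Lambda>0. \tag{5.1}$$

(3) *If $L$ is regular, there are smooth functions $h_{jk}$ on $\mathbb H$, with $h_{22}\not\equiv0$, such that*

$$\partial_mL=h_{11}u+h_{12}v(u),\qquad \partial_sL=h_{21}u+h_{22}v(u),\qquad u=(y-m)/s. \tag{5.2}$$

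PROOF. (1) For a probability density $\chi\in C_c^\infty(\mathbb H)$, put

$$L_\chi(y;m,s)=\int L(\mu+\sigma y;\mu+\sigma m,\sigma s)\,\chi(\mu,\sigma)\,d\mu\,d\sigma.$$

By (S1), each loss in the integrand is consistent for $T$, and hence so is $L_\chi$. Convexity and the residual form are preserved. Also $L_\chi\to L$ locally uniformly as the support of $\chi$ shrinks to $(0,1)$. Regularity follows from the change of variables

$$L_\chi(m+su;m,s)=\int L(m'+s'u;m',s')\,\chi(m'-s'm/s,\ s'/s)\,s^{-1}\,dm'\,ds'.$$

(2) and (3). We use the hyperplane argument for level sets [Lambert, Pennock and Shoham (2008), Steinwart et al. (2014)] and Osband's principle [Osband (1985), Fissler and Ziegel (2016)]. By (1), we may assume that $L$ is regular.

Smoothing and rescaling a law with $T>0$ gives $f_-,f_+\in\mathcal P$ with $T(f_-)<1<T(f_+)$. Let $f\in\mathcal P$. If $T(f)>1$, then by (S2) some proper mixture of $f$ and $f_-$ lies in $\mathcal N$. If $T(f)<1$, the same holds for $f$ and $f_+$. Therefore

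$$\operatorname{span}(\mathcal N,f_-)=\operatorname{span}\mathcal P=\Big\{f\in C_c^\infty:\int uf(u)\,du=0\Big\}.$$

For the last equality, add to $f$ a large multiple of a member of $\mathcal P$ that is positive on the support of $f$. It follows that the annihilator $\mathcal V$ of $\mathcal N$ has dimension at most two. It contains $u$ and does not contain $1$.

If $Z\in\mathcal N$, the gradient of $R_{m+sZ}$ vanishes at $(m,s)$. So $\partial_mL$ and $\partial_sL$, written in the variable $u$, belong to $\mathcal V$. If $\partial_sL$ were everywhere a multiple of $u$, then $R_Z(0,s)$ would be constant in $s$, contrary to uniqueness. Hence $\mathcal V=\operatorname{span}(u,v)$ is two-dimensional and (5.2) holds with $h_{22}\not\equiv0$. Pairing with two test functions dual to $u$ and $v$ shows that the $h_{jk}$ are smooth.

Finally, $v$ does not annihilate $f_-$, since otherwise it would be a multiple of $u$. Choose its sign so that the pairing with $f_-$ is negative. The mixtures above show that the pairing with $f\in\mathcal P$ has the sign of $T(f)-1$. This gives (5.1). □

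For $c>0$, the loss $L(\pm y;\pm m,s/c)$ is consistent for $Y\mapsto cT(\pm Y)$, and $v(u)$ becomes $v(\pm cu)$. We may also multiply $v$ by a positive constant and add a multiple of $u$ to it. We refer to these operations as *normalization*. Subscripts $m$, $s$ and $\theta$ on coefficient functions denote partial derivatives.

LEMMA 2. *Suppose that $T$ has a consistent loss. After normalization, one of the following cases holds.*

(Q) $v=u^2-1$.

(E) $v=e^u-K$ *with $K>1$.*

(P) *$v''$ is not constant and, with $z=u-1$, one has $zv'=qv+k_0+k_1z$ for real constants satisfying $(1-q)k_1=0$.*

*Let $L$ be any regular loss consistent for $T$, and put $\xi=y-m$. In case* (Q), *$L(y;m,s)-L(y;0,1)$ is a polynomial of degree at most two in $y$. If $a(m,s)$ is its coefficient of $y^2$, then for a smooth function $B$,*

$$\partial_mL=-B\xi+a_m(\xi^2-s^2),\quad \partial_sL=2sa_m\xi+a_s(\xi^2-s^2),\quad B_s=2a_s-2sa_{mm}. \tag{5.3}$$

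*In case* (E), *put $\theta=s$ and $V=e^{m/s}v(u)$. In case* (P), *put $\theta=m+s$ and $V=s^qv(u)$. In the coordinates $(m,\theta)$,*

$$\partial_mL=-B\xi,\qquad \partial_\theta L=-w(\theta)V+H\xi, \tag{5.4}$$

*where $B,H,w$ are smooth, $B\ge0$, $w\ge0$ and $w\not\equiv0$. Moreover,*

$$B_\theta=-Kw(\theta)s^{-2}e^{m/s}\qquad\text{in case (E)}, \tag{5.5}$$

$$H=(k_1-k_0)w(\theta)s^{q-1},\quad B_\theta=\{k_1+(1-q)k_0\}w(\theta)s^{q-2}\qquad\text{in case (P)}. \tag{5.6}$$

PROOF. Equate the mixed derivatives in (5.2), using $\partial_mu=-1/s$ and $\partial_su=-u/s$. This gives, at every point of $\mathbb H$,

$$(h_{22}-h_{12}u)\,v'\in\operatorname{span}(1,u,v). \tag{5.7}$$

At a point with $h_{22}\ne0$, we obtain $(1-\lambda u)v'\in\operatorname{span}(1,u,v)$ for some $\lambda$.

If $v''$ is constant, then $v=Cu^2-K$ modulo $u$. If $v''$ is not constant and $\lambda=0$, two differentiations show that $v''$ is an exponential, and after normalization $v=Ce^u-K$. In both situations, apply (5.1) with $Z\in\mathcal N$. Large $\Lambda$ gives $C>0$. Small $\Lambda$ and Jensen's inequality then give $v(0)<0$. This yields (Q) and (E).

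If $v''$ is not constant and $\lambda\ne0$, normalize so that $\lambda=1$. Then $zv'=qv+k_0+k_1z$. When $q\ne1$, adding $-k_1u/(1-q)$ to $v$ removes the term $k_1z$. This yields (P).

In case (Q), integration of (5.2) gives the polynomial form. The two derivatives lie in $\operatorname{span}(\xi,\xi^2-s^2)$, with leading coefficients $a_m$ and $a_s$. Write the coefficients of $\xi$ as $-B$ and $H$. Equality of mixed derivatives reads

$$-B_s\xi-2sa_m=H_m\xi-H-2a_s\xi.$$

This proves (5.3).

In the other two cases, the affine functions $P$ with $Pv'\in\operatorname{span}(1,u,v)$ form a one-dimensional space. Otherwise both $P=1$ and $P=u$ would qualify. Then $v'''$ and $uv'''$ would both be multiples of $v''$, which forces $v''$ to be constant. Hence (5.7) gives $h_{12}=\lambda h_{22}$ everywhere, with $\lambda=0$ in case (E) and $\lambda=1$ in case (P). This is (5.4), except that $w$ might depend on $m$.

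At fixed $\theta$, we have $\partial_mV=-Ks^{-1}e^{m/s}$ in case (E). In case (P),

$$\partial_mV=s^{q-1}(zv'-qv)=(k_0-k_1)s^{q-1}+k_1s^{q-2}\xi.$$

Equality of mixed derivatives reads

$$-B_\theta\xi=-w_mV-w\,\partial_mV+H_m\xi-H.$$

Since $1,\xi,V$ are linearly independent, we obtain $w_m=0$, (5.5) and (5.6).

It remains to check the signs. Fix $(m,s)$ and let $Y=m+sZ$ with $Z\in\mathcal N$. At its minimizer $(m,\theta)$, the function $R_Y$ has second derivative $B$ in $m$, so $B\ge0$. By (5.1), its $\theta$-derivative at $(m,\theta')$ is $w(\theta')$ times a number with the sign of $\theta'-\theta$. Minimality gives $w(\theta)\ge0$, and uniqueness gives $w\not\equiv0$. □

We will use the following fact. If $q\ge0$, every generalized function with $zv'=qv$ is a multiple of $|z|^q$ on each half-line and has no part supported at zero. Indeed, the equation determines $v$ away from zero, and the $j$th derivative of the Dirac mass is homogeneous of the negative degree $-j-1$.

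Theorem 1 rests on the next two lemmas.

LEMMA 3. *A convex loss on $\mathbb R\times\mathbb H$ that is consistent for a scale functional has either the form (2.3), or the form (4.5) up to a function of $y$. In the second case, it has no real-valued convex extension to the plane.*

PROOF. Both forms are preserved by normalization. We first assume that $L$ is regular.

*Step 1: cases* (E) *and* (P). By (5.4), $\partial_m^2L=B-B_m\xi$. This is nonnegative for all $y$, so $B=B(\theta)$. That contradicts (5.5), so we are in case (P). Uniqueness of the minimizer gives $B(\theta)>0$ for all $\theta\in\mathbb R$.

For $f\in\mathcal P$, integration in $m$ gives $R_f=B(\theta)m^2/2+G(\theta)$ on $\{m<\theta\}$, for some function $G$. Substitute $m=-\Lambda x$, divide by $\Lambda^2$ and let $\Lambda\to\infty$. We find that $B(\theta)x^2$ is jointly convex on $\{x>0,\ \theta\in\mathbb R\}$. Therefore

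$$-1/B(\theta)=\inf_{x>0}\{B(\theta)x^2-2x\}$$

is convex and bounded above on $\mathbb R$. So $B$ is constant.

By (5.6), it follows that $k_1=0$ and $(1-q)k_0=0$. If $q=1$, replace $v$ by $v+k_0u$. In all cases we then have $zv'=qv$ and $H=0$. Writing $v(u)=\psi(z)$, we get

$$\partial_\theta L=-w(\theta)\psi(y-\theta).$$

By convexity and continuity, the difference quotients of $L$ in $\theta$ are bounded on compact sets of $y$. Hence $\psi$ is a locally bounded function, and $q\ge0$. Write $\psi=C_+z^q$ for $z>0$ and $\psi=-C_-|z|^q$ for $z<0$. Small $\Lambda$ in (5.1) gives $C_->0$. Since the left side of (5.1) is sometimes positive, also $C_+>0$.

Suppose that $q=0$. Take $Z\in\mathcal P$ with no mass near $1$ and with mass $C_-/(C_++C_-)$ above $1$. Then $\mathbb Ev(\Lambda Z)=0$ for all $\Lambda$ near $1$, contrary to (5.1). Thus $q>0$.

For $y\ne\theta$, convexity gives

$$-w'(\theta)\psi(y-\theta)+w(\theta)\psi'(y-\theta)\ge0.$$

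As $y\to\pm\infty$, the ratio $\psi'/\psi$ tends to zero while $\psi$ takes opposite signs. So $w'=0$. Integrating (5.4) now gives (2.3) with $r=q+1$, $c=1$ and $\tau=C_+/(C_++C_-)$.

*Step 2: case* (Q). The function $a$ is convex, since it is the limit of $y^{-2}\{L(y;m,s)-L(y;0,1)\}$ as $y\to\infty$. By (5.3),

$$\begin{aligned}
\partial_m^2L&=B-(B_m+2a_m)\xi+a_{mm}(\xi^2-s^2),\\
\partial_s^2L&=2\,\partial_s(sa_m)\,\xi+a_{ss}(\xi^2-s^2)-2sa_s.
\end{aligned}$$

Both are nonnegative at $\xi=\pm s$. Hence $B\ge0$ and $|\partial_s(sa_m)|\le-a_s$. The last identity in (5.3) then gives

$$\int_1^\infty(|a_s|+sa_{mm})\,ds\le B(m,1)/2. \tag{5.8}$$

It follows that $a(m,\infty)$ and $\zeta(m)=\lim_{s\to\infty}sa_m(m,s)$ exist and are finite. In particular, $a_m\to0$ as $s\to\infty$. By convexity, $a(m,\infty)$ is therefore constant in $m$. Subtract this constant from $a$. Then

$$a\ge0,\qquad |sa_m-\zeta(m)|\le a. \tag{5.9}$$

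Integrating (5.8) over $m_1\le m\le m_2$ shows that $sa_m(m_2,s)-sa_m(m_1,s)$ is integrable on $[1,\infty)$. Its limit $\zeta(m_2)-\zeta(m_1)$ must vanish, so $\zeta$ is constant.

Suppose that $\zeta>0$, and choose $s$ with $a(0,s)<\zeta$. By (5.9), $e^{m/s}(a-\zeta)$ is nondecreasing in $m$. Then $a(m,s)\to-\infty$ as $m\to-\infty$, which is impossible. The case $\zeta<0$ is symmetric. Hence $\zeta=0$, and Gronwall's inequality gives $a(m,s)\le a(0,s)e^{|m|/s}$.

For any real $\lambda$, the nonnegative convex function $t\mapsto a(m+\lambda t,s+t)$ therefore tends to zero as $t\to\infty$, so it is nonincreasing. Thus $\lambda a_m+a_s\le0$ for every $\lambda$, and $a_m=0$. Now $\partial_m^2L\ge0$ forces $B_m=0$. By (5.3), $L$ equals $B(s)\xi^2/2$ plus a function of $s$ plus a function of $y$.

*Step 3: removal of regularity.* Approximate $L$ as in Lemma 1(1), and consider the differences $L(y;m,s)-L(y;0,1)$.

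In case (P), the parameters $r$ and $\tau$ depend only on $T$. The approximating differences thus lie in a fixed two-dimensional space. So $L$ has the form (2.3) with $\alpha,\beta\ge0$, and uniqueness of the minimizer makes both positive.

In case (Q), $T$ is the standard deviation by (5.1) and (S2). Evaluation at $y=0$ and $m=0,1$ shows that the coefficients converge. Hence $L=a(s)(y-m)^2+b(s)+\kappa(y)$ for some continuous $a$ and $b$. Uniqueness in $m$ gives $a>0$. Consistency at laws with standard deviations $s_1<s_2$ gives

$$s_1^2\{a(s_1)-a(s_2)\}<b(s_2)-b(s_1)<s_2^2\{a(s_1)-a(s_2)\}.$$

So $a$ is strictly decreasing and $db=-s^2da$. This is (4.5).

*Step 4: no extension.* Suppose that (4.5) has a finite convex extension. Let $S>0$ and $\lambda=(1+S)/(2+S)$. Then

$$L(0;\lambda m,1)\le\lambda L(0;m,2)+(1-\lambda)L(0;0,-S).$$

Letting $m\to\infty$ gives $\lambda a(1)\le a(2)$. Letting $S\to\infty$ gives $a(1)\le a(2)$, a contradiction. □

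LEMMA 4. *Let $L$ be a valid convex loss. After invertible affine changes of $m$ and of $s$, its restriction to $\mathbb R\times\mathbb H$ is consistent for a scale functional $T$. If $L$ is separating, then $T$ is positive.*

PROOF. Take three noncollinear points $(\mu_i,\sigma_i)\in\mathbb H$. Consider the instance with $\mathbf x_i=(1,\mu_i,\sigma_i)^{\mathrm T}$ and $y_i=\mu_i+\sigma_i\varepsilon_i$. The design is invertible, so the three terms of (2.2) are minimized separately. By (C1), each $R_Y$, $Y\in\mathcal Y$, has a unique minimizer $\Theta(Y)\in\mathbb R^2$. The map $\Theta$ is continuous, because the minimizers of pointwise convergent convex functions converge when the limit has a unique minimizer.

Fix the error law. By (C2), the affine function that interpolates the first coordinate of $\Theta(\mu+\sigma\varepsilon)$ at any three noncollinear points does not involve $\sigma$. Taking two points with the same $\mu$ shows that this coordinate is free of $\sigma$. Taking three different values of $\mu$ then shows that it is affine in $\mu$. The same argument applies to the second coordinate with the roles exchanged. Thus

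$$\Theta(\mu+\sigma\varepsilon)=\big(c_0(\varepsilon)+c_1(\varepsilon)\mu,\ d_0(\varepsilon)+d_1(\varepsilon)\sigma\big),\qquad c_1(\varepsilon)\neq0, \tag{5.10}$$

and the four coefficients are continuous in $\varepsilon$.

Since the design contains an intercept, (5.10) allows all terms of (2.2) to be minimized at once in every instance. Hence $\bar\varphi_j=d_1(\varepsilon)\omega_j^*$ for $j\ge2$. By validity, $d_1(\varepsilon_0)\ne0$ for some $\varepsilon_0$. Change coordinates so that $\Theta(\mu+\sigma\varepsilon_0)=(\mu,\sigma)$.

Now let $\varepsilon$ be any error with $s:=d_0(\varepsilon)+d_1(\varepsilon)\sigma>0$ for some $\sigma>0$. We claim that

$$c_1(\varepsilon)=1,\qquad c_0(\varepsilon)=d_0(\varepsilon)=0. \tag{5.11}$$

*Step 1.* Write $c_j=c_j(\varepsilon)$. The variables $m+s\varepsilon_0$ and $(m-c_0)/c_1+\sigma\varepsilon$ both have minimizer $(m,s)$. So does any mixture of their laws.

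Suppose that $c_1\ne1$, and let $l_1<l_2$ be the numbers $1$ and $1/c_1$ in increasing order. For large $|m|$, let $W_m$ be the mixture with weight $1/3$ on the component that has the larger mean. As $m\to\infty$ and as $m\to-\infty$, the variable $(W_m-\mathbb EW_m)/|m|$ tends in $\mathcal Y$ to the same two-point variable $Z$. By (5.10), $\mathbb EW_m/m\to1/c_1(Z)$ in both limits. But these limits are $(l_2+2l_1)/3$ and $(l_1+2l_2)/3$, which differ. Hence $c_1(\varepsilon)=1$.

*Step 2.* Let $D$ be the convex set of all $\mathbf z\in\mathbb R^2$ such that $(y,0)+\mathbf z$ minimizes $L(y;\cdot)$ for every $y$. Letting $\sigma\to0$ in (5.10) shows that $D$ contains $(0,0)$ and $(c_0(\varepsilon),d_0(\varepsilon))$. The set $D$ contains no horizontal segment of positive length, since otherwise a law with sufficiently short support would have many minimizers.

Let $\varepsilon'$ be any error with $c_1(\varepsilon')=1$ and $d_1(\varepsilon')>0$. We show that no point of $D$ has a larger second coordinate than $\mathbf z=(c_0(\varepsilon'),d_0(\varepsilon'))\in D$. Otherwise $\mathbf z+\sigma(\lambda,1)\in D$ for some $\lambda$ and all small $\sigma>0$. Put $Y=\lambda+\varepsilon'/d_1(\varepsilon')$, so that

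$$\Theta(y+\sigma Y)=(y,0)+\mathbf z+\sigma(\lambda,1).$$

For small $\sigma$, this point also minimizes $L(y;\cdot)$. If $\eta$ is an independent Bernoulli variable with positive mean, it follows that

$$\Theta(y+\sigma\eta Y)=(y,0)+\mathbf z+\sigma(\lambda,1)$$

for small $\sigma$. Both sides are affine in $\sigma$ by (5.10), so the identity holds for all $\sigma>0$.

Letting $\mathbb E\eta\to0$, we see that each $L(y;\cdot)$ is minimal along an entire ray with direction $(\lambda,1)$. A finite convex function that is constant on one ray is nonincreasing along every line in that direction [Rockafellar (1970), Theorem 8.6]. Then no expected loss has a unique minimizer, a contradiction.

Applying this conclusion to $\varepsilon'=\varepsilon_0$ gives $d_0(\varepsilon)\le0$, and hence $d_1(\varepsilon)>0$. Applying it to $\varepsilon'=\varepsilon$ then gives $d_0(\varepsilon)\ge0$. Since $D$ contains no horizontal segment, $c_0(\varepsilon)=0$ as well. This proves (5.11).

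*Step 3.* Let $T$ be the positive part of the second coordinate of $\Theta$. By (5.10) and (5.11), $T$ is a scale functional, and $\Theta(Y)=(\mathbb EY,T(Y))$ whenever $T(Y)>0$. If $L$ is separating, $d_1$ never vanishes. It is continuous along mixtures of error laws and equals one at $\varepsilon_0$. So it is always positive, and so is $T$. □

PROOF OF THEOREM 1. Part (1) follows from Lemmas 3 and 4, since (4.5) has no convex extension to the plane. The identity extends to $s=0$ by continuity.

If $L$ is separating, then $T$ is positive. Hence the expectation of (2.3) at $Y=Z_t$ has its minimizer in $\mathbb H$ for every $t>0$. This means that $e_{\tau,r}/c>0$ for every $t$. By (3.1), $r=2$ and $c(2\tau-1)>0$.

Conversely, suppose that $L$ has this form. The $i$th term of (2.2) then has a strict local minimum at $(\mathbf x_i^{\mathrm T}\boldsymbol\gamma^*,\ c^{-1}e_\tau\mathbf x_i^{\mathrm T}\boldsymbol\omega^*)\in\mathbb H$. By convexity, this is its unique global minimum. Full column rank gives (C1)–(C3). The affine changes of $m$ and $s$ only shift the intercepts and rescale the coefficients. □

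PROOF OF COROLLARY 1. We may take $\mu=0$ and $\sigma=1$. Write $e=e_\tau$. By Theorem 1, $\hat\sigma$ is the sample expectile minus the sample mean, divided by $e$.

For continuous laws with finite variance, the sample expectile is asymptotically linear with influence function $\psi/h$ [Newey and Powell (1987), Holzmann and Klar (2016)]. Here

$$\psi(x)=(1-\tau)(x-e)+(2\tau-1)(x-e)_+,\qquad h=\mathbb E\psi'(\varepsilon).$$

Let $f_0$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. The equation $\mathbb E\psi(\varepsilon)=0$ reads $(2\tau-1)f_0(e)=he$. Gaussian integration by parts then gives

$$\mathbb E\{\psi(\varepsilon)\varepsilon\}=h,\qquad \mathbb E\{\psi(\varepsilon)\mathrm{He}_{j+2}(\varepsilon)\}=he\,\mathrm{He}_j(e),\quad j\ge0.$$

So the variance of $\{\psi(\varepsilon)/h-\varepsilon\}/e$ is

$$\sum_{j\ge0}\frac{\mathrm{He}_j(e)^2}{(j+2)!}=\int_0^1(1-t)\sum_{j\ge0}\frac{t^j\,\mathrm{He}_j(e)^2}{j!}\,dt.$$

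By Mehler's formula, the inner sum equals $(1-t^2)^{-1/2}\exp\{te^2/(1+t)\}$. The integral equals $\pi/2-1$ at $e=0$ and is strictly larger for $e\ne0$. □

We now turn to the results of Section 4.

PROOF OF THEOREM 2. *Sufficiency.* Let $\mu=\mathbb EY$ and $J(t)=\mathbb Eg(Y,t)-\phi(\mu,t)$. The function $\phi(\cdot,t)$ is convex, so it lies above its tangent at $m$. Hence the loss (4.3) satisfies

$$R_Y(m,s)\ge\operatorname{var}(Y)+(m-\mu)^2+\int_\theta^\infty J(t)e^{-t^2}dt,$$

with equality when $m=\mu$. Let $\theta^*$ be the value of $\theta$ at $(\mu,T_0(Y))$. By the discussion after (4.2), $J<0$ to the right of $\theta^*$. To the left of $\theta^*$ we have $J\ge0$, with strict inequality near $\theta^*$; in the power case, $J\geq0$ on $t\le\mu$ because $\phi(\mu,t)=0$ there. So the unique minimizer is $(\mu,T_0(Y))$. Normalization covers $cT_0(\pm Y)$.

*Necessity.* We show that, after normalization, $v$ is one of the convex functions behind (4.1) and (4.2). Then (5.1) identifies $T$ on $\mathcal P$, and (S1) and (S2) identify it on $\mathcal Y$. Cases (Q) and (E) are immediate, so consider case (P).

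The differential equation shows that $v$ is smooth away from $u=1$. Since $T(Z_t)>0$, we can approximate $Z_t$ by members of $\mathcal P$ and use (5.1) and (S2). This gives, for every $t>0$,

$$v(\Lambda t)+t\,v(-\Lambda)\ge0\qquad\text{for all large }\Lambda. \tag{5.12}$$

Suppose first that $q<1$, so that $k_1=0$. Choose $m$ with $w(m)>0$. If $k_0>0$, then by (5.6) the function $B_\theta(m,\cdot)$ is nonnegative and is not integrable as $\theta\downarrow m$. So $B(m,\theta)\to-\infty$, contrary to $B\ge0$. Hence $k_0\le0$.

The differential equation now shows that $|z|^{-q}v$ is nonincreasing in $|z|$ on each half-line. By (5.1) with small $\Lambda$, $v$ is negative at some $z<0$. Thus there are $C_1,C_2>0$ such that $v\le-C_1|z|^q$ as $z\to-\infty$ and $v\le C_2z^q$ as $z\to\infty$. Then (5.12) gives $C_2t^q\ge C_1t$ for all $t$. This fails for large $t$, so $q<1$ is impossible.

If $q>1$, then $v=C_+z_+^q+C_-z_-^q-k_0/q$. By (5.12), $C_+t^q+C_-t\ge0$ for all $t>0$. Hence $C_\pm\ge0$, and they are not both zero because $v$ is not affine.

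If $q=1$, then $v=C_+z_++C_-z_-+k_1z\log|z|-k_0$. Divide (5.12) by $\Lambda t$ and let $\Lambda\to\infty$. We obtain $C_++C_-+k_1\log t\ge0$ for all $t>0$. So $k_1=0$, and $C_++C_->0$ because $v$ is not affine. After adding a multiple of $u$, we may assume that $C_-=0<C_+$.

In both remaining cases $v$ is convex. Jensen's inequality and (5.1) give $v(0)<0$, that is, $k_0/q>C_-\ge0$. Dividing $v$ by $k_0/q$ gives (4.1). □

PROOF OF COROLLARY 2. Let $Y_1$, $Y_2$ and $Y_1+Y_2$ be centered members of $\mathcal Y$. Since $v$ is convex and $\mathbb Ev(Y_j/T(Y_j))=0$, we have

$$\mathbb Ev\Big(\frac{Y_1+Y_2}{T(Y_1)+T(Y_2)}\Big)\le0.$$

This gives $T(Y_1+Y_2)\le T(Y_1)+T(Y_2)$.

If $T$ is symmetric, then $\mathcal N$ is invariant under reflection, so $v(-u)\in\operatorname{span}(u,v)$. This excludes case (E). In case (P), it would put both $(1-u)v'$ and $(1+u)v'$ in $\operatorname{span}(1,u,v)$, which the proof of Lemma 2 rules out. Only case (Q) remains. □

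PROOF OF THEOREM 3. The loss (4.4) is consistent for $c^{-1}$ times the gap between the $\tau$-expectile and the mean. For (4.5), the best $m$ is $\mathbb EY$. The remaining function of $s$ has differential $\{\operatorname{var}(Y)-s^2/c^2\}\,da(s)$, so it is uniquely minimized at $c$ times the standard deviation.

For convex $L$, necessity follows from Lemma 3 and (3.1), as in the proof of Theorem 1.

Now let $L$ be residual. By Lemma 1(1) and the limit argument in Step 3 of Lemma 3, we may assume that $L$ is regular. Then the $h_{jk}$ depend on $s$ only, and so does $B$. This contradicts (5.5), so case (E) does not occur.

In case (P), the proof of Theorem 2 allows us to take $q\ge1$, $k_1=0$ and $k_0=q$. The function $w$ depends on $s$ only and on $\theta$ only, so it is a positive constant. If $q>1$, then (5.6) gives $B\to-\infty$ as $s\to\infty$, which is impossible. So $q=1$, $B$ is constant, and $v=C_+z_+-1$. By (5.4) and (5.6),

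$$\partial_mL=-B(y-m),\qquad \partial_\theta L=-w\{C_+(y-\theta)_++(y-\theta)\}.$$

This is (4.4) with $c=1$ and $\tau=(1+C_+)/(2+C_+)$.

In case (Q), $a_m$ depends on $s$ only. If it were nonzero at some $s$, then $R_Y(\cdot,s)$ would be a cubic polynomial by (5.3), and so unbounded below. Thus $a_m=0$, and (5.3) integrates to (4.5).

It remains to check the convexity criterion. If (4.5) is convex, then taking $y=m$ shows that $b$ is convex. Rescaling $\xi=y-m$ shows that $a(s)\xi^2$ is jointly convex, so $-1/a(s)=\inf_\xi\{a(s)\xi^2-2\xi\}$ is convex. Conversely, if $1/a$ is concave, then $a(s)\xi^2=\sup_t\{2t\xi-t^2/a(s)\}$ is jointly convex. The statement about extensions is part of Lemma 3. □

## REFERENCES

BELLINI, F. and BIGNOZZI, V. (2015). On elicitable risk measures. *Quant. Finance* **15** 725–733.

BELLINI, F., KLAR, B., MÜLLER, A. and ROSAZZA GIANIN, E. (2014). Generalized quantiles as risk measures. *Insurance Math. Econom.* **54** 41–48.

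CHEN, Z. (1996). Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.* **29** 107–115.

DAYE, Z. J., CHEN, J. and LI, H. (2012). High-dimensional heteroscedastic regression with an application to eQTL data analysis. *Biometrics* **68** 316–326.

EHM, W., GNEITING, T., JORDAN, A. and KRÜGER, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *J. R. Stat. Soc. Ser. B* **78** 505–562.

FISHER, R. A. (1920). A mathematical examination of the methods of determining the accuracy of an observation by the mean error, and by the mean square error. *Mon. Not. R. Astron. Soc.* **80** 758–770.

FISSLER, T., LIU, F., WANG, R. and WEI, L. (2024). Elicitability and identifiability of tail risk measures. Available at arXiv:2404.14136.

FISSLER, T. and ZIEGEL, J. F. (2016). Higher order elicitability and Osband's principle. *Ann. Statist.* **44** 1680–1707.

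FISSLER, T. and ZIEGEL, J. F. (2019). Order-sensitivity and equivariance of scoring functions. *Electron. J. Stat.* **13** 1166–1211.

GU, Y. and ZOU, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *Ann. Statist.* **44** 2661–2694.

HOLZMANN, H. and KLAR, B. (2016). Expectile asymptotics. *Electron. J. Stat.* **10** 2355–2371.

HUBER, P. J. (1981). *Robust Statistics*. Wiley, New York.

JIA, J. (2026). An unbounded gap between identification and identifiable elicitation: Central moments. Available at arXiv:2610.24009.

KOENKER, R. and BASSETT, G. (1982). Robust tests for heteroscedasticity based on regression quantiles. *Econometrica* **50** 43–61.

LAMBERT, N. S., PENNOCK, D. M. and SHOHAM, Y. (2008). Eliciting properties of probability distributions. In *Proceedings of the 9th ACM Conference on Electronic Commerce* 129–138.

NEWEY, W. K. and POWELL, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55** 819–847.

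OSBAND, K. H. (1985). Providing incentives for better cost forecasting. Ph.D. thesis, Univ. California, Berkeley.

OWEN, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemp. Math.* **443** 59–71.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton Univ. Press, Princeton, NJ.

SAVAGE, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* **66** 783–801.

SPADY, R. H. and STOULI, S. (2018). Simultaneous mean-variance regression. Available at arXiv:1804.01631.

STEINWART, I., PASIN, C., WILLIAMSON, R. C. and ZHANG, S. (2014). Elicitation and identification of properties. In *Proceedings of the 27th Conference on Learning Theory* 482–526.

WANG, L., WU, Y. and LI, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.* **107** 214–222.

WANG, R. and WEI, Y. (2020). Risk functionals with convex level sets. *Math. Finance* **30** 1337–1367.

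ZIEGEL, J. F. (2016). Coherence and elicitability. *Math. Finance* **26** 901–918.
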